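\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ph}{\pi_{k+\frac12}}

\title{A Short Proof of the Update Guarantees for\\ Constrained Reinforcement Learning Under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Constrained Policy Optimization (RCPO) alternates a trust region step with a projection. The main theorem of Sun, He, Miao and Zou (2024) bounds the worst-case reward loss and constraint violation caused by one update. We derive both bounds, with better constants, from one telescoping sum, the triangle inequality, and the inequalities of Pinsker and Jensen. The argument needs no convexity, no Lipschitz estimate for the advantage function and no accuracy assumption on the estimated kernels. The original proof takes the step size small enough to treat the Kullback--Leibler divergence as symmetric, although the statement omits this restriction. We use a weaker, precise form of the restriction, and prove that it holds for small steps on finite state spaces and for compact parameterizations on general state spaces. It cannot be dropped: a two-state example shows that the theorem is false if read as a claim about every step size.
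\end{abstract}

\section{Introduction}

In constrained reinforcement learning (RL), an agent maximizes its reward while keeping a second quantity, the utility, above a threshold \citep{altman}. A policy that meets the threshold in a simulator can miss it once the dynamics change. One remedy is to evaluate both quantities in the worst case over an uncertainty set of transition kernels.

\citet{sun} proposed the RCPO algorithm for this problem. From the current policy $\pi_k$, it moves to a policy $\ph$ in a Kullback--Leibler (KL) ball of radius $\delta$, and then projects onto a linearized constraint to obtain $\pi_{k+1}$. Their main result (Theorem 4.3 there) says that, if $\pi_k$ is feasible, then the loss of robust reward and the violation of the robust constraint are of order $\sqrt\delta$, up to a kernel estimation error.

In this paper, we give a simpler proof of that result. It has two steps.

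Step (i) bounds the movement of the policy. Since $\pi_k$ is a candidate in the projection, $\pi_{k+1}$ is no farther from $\ph$ than $\pi_k$ is. We add the two displacements in total variation, where the triangle inequality is available. No bound on the KL divergence between $\pi_k$ and $\pi_{k+1}$ is needed, and so the geometry of Bregman projections plays no part.

Step (ii) turns movement into a change of value. We write the performance difference identity along the trajectories of the \emph{old} policy. The state distribution of the new policy then never appears, and all we need to know about its action values is that they lie in $[0,1/(1-\gamma)]$. The estimate is the same for every kernel, and the same for reward and utility.

One qualification is necessary. The trust region controls the divergence of $\ph$ from $\pi_k$, whereas the projection involves the reverse divergence. \citet{sun} identify the two on the ground that $\delta$ is small, a condition that appears in their proof but not in their statement. \emph{Without such a condition the statement is false} (Proposition~\ref{prop:example}). We prove a bound that holds for every $\delta$ and involves both divergences. It implies the published inequalities as soon as the reverse divergence is at most $3\delta$ (Theorem~\ref{thm:feasible}). On a finite state space this holds for all $\delta$ below an explicit threshold, which is optimal up to an absolute constant. The same method gives the companion result for an infeasible $\pi_k$, again in the regime used by its original proof (Theorem~\ref{thm:infeasible}).

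\section{Related Work}

\textbf{Constrained RL.}
Trust region methods \citep{schulman} were extended to constrained problems by \citet{achiam}. The two-step update is due to \citet{pcpo}, as is the idea of exploiting the feasibility of $\pi_k$ in the projection. Their analysis bounds the KL divergence between consecutive policies. \citet{cup} give related bounds in terms of the divergence between $\pi_k$ and $\ph$, using the Bregman projection inequality and the approximate symmetry of KL. Both papers consider a single transition kernel.

\textbf{Comparison of Policies.}
The individual tools used below are standard. The performance difference identity is from \citet{kakade}. Bounding a value gap by a policy discrepancy averaged over the states of a reference policy is familiar from imitation learning; see \citet{ross} and \citet[Theorem~1]{xu}. Our Lemma~\ref{lem:value} is a robust version of that bound with an intermediate policy. It is also well known that Pinsker's inequality can be applied with either order of the arguments, and that $f$-divergences are comparable when likelihood ratios are bounded \citep{sason}. We prove the forms we need, apart from the inequalities of Pinsker and Jensen.

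\textbf{Constrained RL under Model Uncertainty.}
The closest work is \citet{sun}, whose argument is reviewed in Appendix~\ref{app:review}. We keep two of its ideas: comparing the policies under a common kernel, and changing measure between kernels. Later papers, including \citet{kitamura}, \citet{bossens} and \citet{ma}, establish convergence guarantees for other algorithms. We know of no other proof of the RCPO bounds, and of no earlier counterexample to their unrestricted form.

\section{Preliminaries and Problem Formulation}

\subsection{Constrained MDP}
Let $\mcs$ be a measurable state space, $\mca$ a finite action set, $\rho$ an initial distribution and $\gamma\in[0,1)$ a discount factor. We take $|\mca|\ge2$, since otherwise there is only one policy. The reward $r$ and the utility $c$ map $\mcs\times\mca$ to $[0,1]$, and $u$ stands for either of them. For a stationary policy $\pi$ and a transition kernel $p$, put
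\[
Q^\pi_{u,p}(s,a)=\E_{p}\Big[\sum_{t\ge0}\gamma^tu(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a,\ \pi\Big]\in\Big[0,\frac1{1-\gamma}\Big].
\]
Let $V^\pi_{u,p}(s)=\sum_a\pi(a|s)Q^\pi_{u,p}(s,a)$, $A^\pi_{u,p}=Q^\pi_{u,p}-V^\pi_{u,p}$ and $V^\pi_{u,p}(\rho)=\E_{s\sim\rho}V^\pi_{u,p}(s)$. The occupancy measure is $d^\pi_p=(1-\gamma)\sum_{t\geq 0}\gamma^t\,\mathbb P(s_t\in\cdot\mid s_0\sim\rho,\pi,p)$.

We write $D_{KL}(\pi\|\nu)(s)$ for the KL divergence of $\pi(\cdot|s)$ from $\nu(\cdot|s)$, with natural logarithms. Pinsker's inequality states that
\[
D_{TV}(\pi,\nu)(s):=\tfrac12\sum_a|\pi(a|s)-\nu(a|s)|\le\sqrt{\tfrac12D_{KL}(\pi\|\nu)(s)}.
\]

\subsection{Robust MDP}
Given an uncertainty set $\cp$ of kernels, the robust value is $V^\pi_u(\rho)=\inf_{p\in\cp}V^\pi_{u,p}(\rho)$. \citet{sun} take $\cp$ to be $(s,a)$-rectangular, with the infimum attained. Our bounds hold for any nonempty $\cp$.

\subsection{Problem Formulation}
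For a threshold $d$, the robust constrained problem is
\begin{equation}\label{eq:problem}
\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_c^\pi(\rho)\ge d.
\end{equation}
Our task is to bound the change in $V_r^\pi(\rho)$ and $V_c^\pi(\rho)$ over one iteration of RCPO.

\section{Robust Constrained Policy Optimization}

We first recall the update and its published guarantee, and then state our results. The proofs are in the appendices.

\subsection{The Algorithm}
Let $\Pi$ be any policy class and let $\pi_k\in\Pi$. RCPO computes estimates $\hat p^r,\hat p^c\in\cp$ of the worst-case kernels of $\pi_k$ for reward and utility. Set
\[
\mu=d^{\pi_k}_{\hat p^r},\qquad
D(\pi\|\nu)=\E_{s\sim\mu}\big[D_{KL}(\pi\|\nu)(s)\big],\qquad
G_u(\pi)=\E_{s\sim d^{\pi_k}_{\hat p^u},\,a\sim\pi}\big[A^{\pi_k}_{u,\hat p^u}(s,a)\big].
\]
Note that $G_u(\pi_k)=0$.

\medskip\noindent\textbf{Step 1: Robust Policy Improvement.} The policy $\ph$ is a solution of
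\begin{equation}\label{eq:improve}
\max_{\pi\in\Pi}\ G_r(\pi)\quad\text{s.t.}\quad D(\pi\|\pi_k)\le\delta.
\end{equation}

\noindent\textbf{Step 2: Projection.} The policy $\pi_{k+1}$ is a solution of
\begin{equation}\label{eq:project}
\min_{\pi\in\Pi}\ D(\pi\|\ph)\quad\text{s.t.}\quad V^{\pi_k}_{c,\hat p^c}(\rho)+G_c(\pi)\ge d.
\end{equation}

For $\pi_k$ feasible in \eqref{eq:problem}, Theorem 4.3 of \citet{sun} asserts that
\begin{align}
V_r^{\pi_{k+1}}(\rho)-V_r^{\pi_k}(\rho)&\ge-\frac{M}{1-\gamma}\Big(2L_\pi+\frac{2\gamma\epsilon_r}{1-\gamma}\Big)\sqrt{\frac\delta2},\label{eq:old-r}\\
V_c^{\pi_{k+1}}(\rho)&\ge d-\epsilon-\frac{M}{1-\gamma}\Big(3L_\pi+\frac{2\gamma\epsilon_c}{1-\gamma}\Big)\sqrt{\frac\delta2},\label{eq:old-c}
\end{align}
where
\[
M=\sup_{p,p'\in\cp}\big\|d^{\pi_k}_p/d^{\pi_k}_{p'}\big\|_\infty\ge1,\qquad L_\pi=\frac{\sqrt{|\mca|}}{(1-\gamma)^2}.
\]
Here $\epsilon$ is an assumed bound on the errors $|V^{\pi_k}_{u,\hat p^u}(\rho)-V^{\pi_k}_u(\rho)|$, and $\epsilon_u=\sup_s|\E_{a\sim\pi_{k+1}}A^{\pi_k}_{u,p}(s,a)|$ with $p$ the worst-case kernel of $\pi_{k+1}$ for $u$. We take $M<\infty$, since the inequalities are otherwise vacuous. The following lemma is our only estimate of a value difference.

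\begin{lemma}[Robust value difference]\label{lem:value}
For any policies $\pi,\nu$ and $u\in\{r,c\}$,
\[
\big|V_u^{\pi}(\rho)-V_u^{\pi_k}(\rho)\big|\le\frac{\sqrt{M/2}}{(1-\gamma)^2}\Big(\sqrt{D(\pi\|\nu)}+\sqrt{D(\nu\|\pi_k)}\Big).
\]
\end{lemma}

\subsection{Theoretical Results}
We begin by saying what a small step is. Let $\bar\delta=D(\pi_k\|\ph)$. In the proof of their Lemma C.1, \citet{sun} take $\delta$ small and replace $\bar\delta$ by $D(\ph\|\pi_k)\le\delta$. We need less than this.

\begin{assumption}[Small step]\label{ass:small}
$\bar\delta\le3\delta$.
\end{assumption}

The next lemma verifies the assumption in the tabular case and for parameterized policies on large or continuous state spaces.

\begin{lemma}\label{lem:small}
In each of the following settings there is $\delta_0>0$ such that Assumption~\ref{ass:small} holds for all $\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] $\mcs$ is finite and $\Pi$ is arbitrary. One can take $\delta_0=2m/9$, where $m$ is the least positive value of $\mu(s)\pi_k(a|s)$.
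\item[(b)] $\mcs$ is arbitrary, $\Pi=\{\pi_\theta:\theta\in\Theta\}$ consists of positive policies, $\Theta\subset\mathbb R^n$ is compact, and $\theta\mapsto\log(\pi_\theta/\pi_k)$ is continuous into the bounded functions on $\mcs\times\mca$ with the supremum norm.
\end{enumerate}
\end{lemma}

Setting (b) includes softmax networks with continuous activations, weights in a compact set and a compact state space. We now state the main theorem.

\begin{theorem}\label{thm:feasible}
Suppose that $V_c^{\pi_k}(\rho)\ge d$. For every $\delta>0$ and $u\in\{r,c\}$,
\begin{equation}\label{eq:all}
\big|V_u^{\pi_{k+1}}(\rho)-V_u^{\pi_k}(\rho)\big|\le\frac{\sqrt{M/2}}{(1-\gamma)^2}\big(\sqrt{\bar\delta}+\sqrt\delta\big).
\end{equation}
In particular, under Assumption~\ref{ass:small},
\begin{equation}\label{eq:new}
V_r^{\pi_{k+1}}(\rho)-V_r^{\pi_k}(\rho)\ge-\frac{2\sqrt{M\delta}}{(1-\gamma)^2},
\qquad
V_c^{\pi_{k+1}}(\rho)\ge d-\frac{2\sqrt{M\delta}}{(1-\gamma)^2},
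\end{equation}
and therefore \eqref{eq:old-r} and \eqref{eq:old-c} hold.
\end{theorem}

The losses in \eqref{eq:new} are smaller than the published ones by a factor of at least $\sqrt{M|\mca|/2}\,/(1-\gamma)$. They do not contain $\epsilon$, so the kernels $\hat p^r,\hat p^c\in\cp$ may be arbitrarily inaccurate.

Next suppose that $b=d-V_c^{\pi_k}(\rho)>0$. Theorem 4.4 of \citet{sun} treats this case for a parameterized class, in terms of
\[
h=\nabla_\theta G_c(\pi_\theta)\big|_{\theta_k},\qquad
H=\nabla^2_\theta D(\pi_\theta\|\pi_k)\big|_{\theta_k},\qquad
\alpha=\frac1{2h^\top H^{-1}h},
\]
where $\pi_k=\pi_{\theta_k}$. It asserts \eqref{eq:old-r} with $\delta$ replaced by $B=\delta+b^2\alpha$, and \eqref{eq:old-c} with $\delta$ replaced by $B+bM'\sqrt{\alpha/2}$ for some constant $M'$. Its proof takes both $\delta$ and $b$ to be small. So that $\alpha$ is defined, we suppose that $\theta_k$ is an interior parameter, that the two functions are respectively once and twice differentiable there, that $h\ne0$ and that $H$ is invertible.

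\begin{theorem}\label{thm:infeasible}
Under these conditions, and in either setting of Lemma~\ref{lem:small}, there is $\tau>0$, independent of $d$ and $\delta$, such that whenever $\delta,b\in(0,\tau]$,
\[
V_r^{\pi_{k+1}}(\rho)-V_r^{\pi_k}(\rho)\ge-\frac{2\sqrt{MB}}{(1-\gamma)^2},
\qquad
V_c^{\pi_{k+1}}(\rho)\ge d-\frac{3\sqrt{MB}}{(1-\gamma)^2}.
\]
In particular, \eqref{eq:old-r} and \eqref{eq:old-c} hold with $B$ in place of $\delta$.
\end{theorem}

Thus $M'$ can be taken to be zero. The proof follows that of Theorem~\ref{thm:feasible}, with a nearby policy that is feasible in \eqref{eq:project} taking the place of $\pi_k$ as the candidate.

\section{Necessity of a Small Step}

The threshold in Lemma~\ref{lem:small} depends on the current policy. The following result shows that this cannot be avoided, even without model mismatch.

\begin{proposition}\label{prop:example}
There are instances with $|\mcs|=|\mca|=2$, $\gamma=1/2$, a single kernel, $\rho$ and $\pi_k$ of full support, $\pi_k$ feasible, and $\delta=(2\log2)\,m$ arbitrarily small, for which
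\begin{enumerate}
\item[(a)] $\Pi$ contains all policies and \eqref{eq:old-c} fails with $\epsilon=0$.
\end{enumerate}
There are also instances of this kind for which
\begin{enumerate}
\item[(b)] $\Pi$ is closed and convex and \eqref{eq:old-r} fails.
\end{enumerate}
In all of them, \eqref{eq:improve} and \eqref{eq:project} have unique solutions.
\end{proposition}

In these instances, Step 1 eliminates an action at a rarely visited state. A KL projection cannot restore that action, so Step 2 compensates with a large change at the other state. Hence the published inequalities always hold on a finite state space when $\delta\le2m/9$, and they can fail when $\delta<1.4\,m$.

The obstruction is the order of the arguments in \eqref{eq:improve}. If the trust region is changed to $D(\pi_k\|\pi)\le\delta$, the order used by \citet{schulman}, then \eqref{eq:new} holds for every $\delta$. Indeed, $\bar\delta\le\delta$ in that case, and since $D_{TV}$ is symmetric, the proof of Lemma~\ref{lem:value} works equally well with $D(\pi_k\|\nu)$ in place of $D(\nu\|\pi_k)$.

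\section{Conclusion}

The RCPO guarantees follow from two facts: the projection moves no farther than it would have to in order to return to the current policy, and a small average change of policy changes the value little under every kernel. This gives a shorter proof with fewer hypotheses and better constants. It also locates the one place where the step must be small, and that restriction is necessary.

\appendix

\section{Review of the Earlier Proof}\label{app:review}

This section is for comparison and is not used later. \citet{sun} first assume that the constraint set is closed and convex, and obtain $D(\pi_k\|\pi_{k+1})\le D(\pi_k\|\ph)$ from the Bregman projection inequality. Appealing to small $\delta$, they exchange the arguments on both sides, without an error term. They then derive a robust performance difference lemma from the bound of \citet{achiam}, which rests on a perturbation estimate for occupancy measures. The advantage term in that lemma is removed by a Lipschitz estimate attributed to \citet{wang}, after which Pinsker's inequality, a change of measure and Jensen's inequality give \eqref{eq:old-r}. A second calculation, involving the linearized constraint and the kernel error $\epsilon$, gives \eqref{eq:old-c}.

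The proof in Appendices~\ref{app:value} and~\ref{app:feasible} dispenses with the projection inequality, the perturbation estimate, the Lipschitz estimate, the second calculation and one of the two exchanges. Appendix~\ref{app:small} justifies the remaining exchange, up to the factor $3$ that we can afford.

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}

Fix $p\in\cp$, and write $Q=Q^\pi_{u,p}$ and $V=V^\pi_{u,p}$. Run $\pi_k$ under $p$ from $\rho$. The Bellman equation gives $\E[u(s_t,a_t)]=\E[Q(s_t,a_t)-\gamma V(s_{t+1})]$. Multiplying by $\gamma^t$ and summing,
\[
V^{\pi_k}_{u,p}(\rho)-V^\pi_{u,p}(\rho)
=\sum_{t\ge0}\gamma^t\,\E\big[Q(s_t,a_t)-V(s_t)\big]
=\frac1{1-\gamma}\,\E_{s\sim d^{\pi_k}_p}\sum_a\big(\pi_k(a|s)-\pi(a|s)\big)Q(s,a).
\]
The positive and negative parts of $\pi_k(\cdot|s)-\pi(\cdot|s)$ each have mass $D_{TV}(\pi,\pi_k)(s)$, and $0\le Q\le1/(1-\gamma)$. With the triangle inequality, this yields
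\begin{equation}\label{eq:tv}
\big|V^{\pi_k}_{u,p}(\rho)-V^\pi_{u,p}(\rho)\big|\le\frac1{(1-\gamma)^2}\,\E_{s\sim d^{\pi_k}_p}\big[D_{TV}(\pi,\nu)(s)+D_{TV}(\nu,\pi_k)(s)\big].
\end{equation}
For any policies $\sigma,\sigma'$, the inequalities of Pinsker and Jensen and the bound $d^{\pi_k}_p\le M\mu$ give
\begin{equation}\label{eq:pinsker}
\E_{s\sim d^{\pi_k}_p}D_{TV}(\sigma,\sigma')(s)\le\sqrt{\tfrac12\E_{s\sim d^{\pi_k}_p}D_{KL}(\sigma\|\sigma')(s)}\le\sqrt{\tfrac M2D(\sigma\|\sigma')}.
\end{equation}
Apply \eqref{eq:pinsker} to both terms of \eqref{eq:tv}. The resulting bound does not depend on $p$, so it also bounds the difference of the infima over $p\in\cp$. \qed

\section{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

Since $G_c(\pi_k)=0$ and $V^{\pi_k}_{c,\hat p^c}(\rho)\ge V^{\pi_k}_c(\rho)\ge d$, the policy $\pi_k$ is feasible in \eqref{eq:project}. Hence $D(\pi_{k+1}\|\ph)\le\bar\delta$. Also $D(\ph\|\pi_k)\le\delta$ by \eqref{eq:improve}. Lemma~\ref{lem:value} with $\pi=\pi_{k+1}$ and $\nu=\ph$ gives \eqref{eq:all}.

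If $\bar\delta\le3\delta$, then \eqref{eq:new} follows, because $(\sqrt3+1)/\sqrt2<2$ and $V_c^{\pi_k}(\rho)\ge d$. Finally, $M\ge1$ and $|\mca|\ge2$ imply
\begin{equation}\label{eq:compare}
\frac{\sqrt M}{(1-\gamma)^2}\le\frac{ML_\pi}{\sqrt2\,(1-\gamma)}.
\end{equation}
As $\epsilon,\epsilon_r,\epsilon_c\ge0$, we obtain \eqref{eq:old-r} and \eqref{eq:old-c}. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Let $\varphi(x,y)=x\log(x/y)-x+y$, with $\varphi(0,y)=y$, so that $D(\pi\|\nu)=\E_{s\sim\mu}\sum_a\varphi(\pi(a|s),\nu(a|s))$. The function $\varphi(\cdot,y)$ and its derivative vanish at $y$, and its second derivative is $1/x$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\frac{(x-y)^2}{2\max(x,y)}\le\varphi(x,y)\le\frac{(x-y)^2}{2\min(x,y)}\qquad(x,y>0).
\end{equation}
The lower bound also holds for $x=0$.

For $\lambda>1$, call $\pi$ \emph{$\lambda$-close} if $\pi_k/\lambda\le\pi\le\lambda\pi_k$ for every action at $\mu$-almost every state. By \eqref{eq:taylor}, $\varphi(y,x)\le3\varphi(x,y)$ when $y/3\le x\le3y$. So $\bar\delta\le3\delta$ whenever $\ph$ is $3$-close. The lemma therefore follows, with $\delta_0=\delta_3$, once we find for each $\lambda>1$ a number $\delta_\lambda>0$ such that
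\begin{equation}\label{eq:close}
\pi\in\Pi\ \text{ and }\ D(\pi\|\pi_k)\le\delta_\lambda\quad\Longrightarrow\quad\pi\text{ is $\lambda$-close}.
\end{equation}

(a) Take $\delta_\lambda=\frac m2(1-1/\lambda)^2$, so that $\delta_3=2m/9$. Let $\mu(s)>0$, $x=\pi(a|s)$ and $y=\pi_k(a|s)$. If $y=0$, then $x=0$ because the divergence is finite. Otherwise \eqref{eq:taylor} gives
\[
\delta_\lambda\ge\mu(s)\varphi(x,y)\ge\frac m2\Big(1-\frac{\min(x,y)}{\max(x,y)}\Big)^2,
\]
so $\max(x,y)\le\lambda\min(x,y)$.

(b) The parameters $\theta$ for which the $\mu$-essential supremum of $\max_a|\log(\pi_\theta/\pi_k)|$ is at least $\log\lambda$ form a compact set. On this set $D(\pi_\theta\|\pi_k)$ is continuous and positive. Let $\delta_\lambda$ be half its minimum, or $1$ if the set is empty. \qed

\section{Proof of Theorem~\ref{thm:infeasible}}

The function $\theta\mapsto D(\pi_\theta\|\pi_k)$ attains its minimum $0$ at $\theta_k$. Its gradient therefore vanishes there, and the invertible matrix $H$ is positive definite. Let $\tilde\pi$ be the policy with parameter
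\[
\theta_k+\frac{11}{10}\,\frac{b\,H^{-1}h}{h^\top H^{-1}h}.
\]
As $b\to0$, we have $G_c(\tilde\pi)=\frac{11}{10}b+o(b)$ and $D(\tilde\pi\|\pi_k)=(\frac{11}{10})^2b^2\alpha+o(b^2)$. Using \eqref{eq:close}, choose $\tau$ so that for all $\delta,b\in(0,\tau]$ the policy $\tilde\pi$ lies in $\Pi$, both $\tilde\pi$ and $\ph$ are $\frac43$-close, and
\begin{equation}\label{eq:candidate}
G_c(\tilde\pi)\ge b,\qquad\sqrt{D(\tilde\pi\|\pi_k)}\le\tfrac98\,b\sqrt\alpha.
\end{equation}
Since $V^{\pi_k}_{c,\hat p^c}(\rho)\ge d-b$, the policy $\tilde\pi$ is feasible in \eqref{eq:project}.

Let $\|f\|^2=\E_{s\sim\mu}\sum_{a:\,\pi_k(a|s)>0}f(s,a)^2/(2\pi_k(a|s))$. By \eqref{eq:taylor}, any two $\frac43$-close policies satisfy $\frac34\|\pi-\nu\|^2\le D(\pi\|\nu)\le\frac43\|\pi-\nu\|^2$. The optimality of $\pi_{k+1}$ and the triangle inequality for $\|\cdot\|$ now give
\[
\sqrt{D(\pi_{k+1}\|\ph)}\le\sqrt{D(\tilde\pi\|\ph)}
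\le\tfrac43\Big(\sqrt{D(\tilde\pi\|\pi_k)}+\sqrt{D(\ph\|\pi_k)}\Big)
\le\tfrac32\,b\sqrt\alpha+\tfrac43\sqrt\delta.
\]
By the Cauchy--Schwarz inequality, $\frac32b\sqrt\alpha+\frac73\sqrt\delta\le\sqrt{8B}$. Lemma~\ref{lem:value} with $\nu=\ph$ therefore yields
\begin{equation}\label{eq:inf}
\big|V_u^{\pi_{k+1}}(\rho)-V_u^{\pi_k}(\rho)\big|\le\frac{2\sqrt{MB}}{(1-\gamma)^2},\qquad u\in\{r,c\}.
\end{equation}
This proves the reward bound. For the constraint, \eqref{eq:candidate} and \eqref{eq:pinsker} give
\[
b\le G_c(\tilde\pi)=\E_{s\sim d^{\pi_k}_{\hat p^c}}\sum_a\big(\tilde\pi(a|s)-\pi_k(a|s)\big)Q^{\pi_k}_{c,\hat p^c}(s,a)
\le\frac{\sqrt{M/2}}{1-\gamma}\cdot\frac98\,b\sqrt\alpha\le\frac{\sqrt{MB}}{(1-\gamma)^2}.
\]
Combining this with $V_c^{\pi_k}(\rho)=d-b$ and \eqref{eq:inf} proves the constraint bound. The last assertion of the theorem follows from \eqref{eq:compare}. \qed

\section{Proof of Proposition~\ref{prop:example}}

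Let $\mcs=\{\mathsf x,\mathsf y\}$, $\mca=\{0,1\}$ and $\gamma=\frac12$. At $\mathsf x$, action $0$ stays and action $1$ moves to $\mathsf y$. The state $\mathsf y$ is absorbing. This is the only kernel, so $M=1$ and the kernel estimates are exact. Identify a policy with the pair $(v,w)=(\pi(1|\mathsf x),\pi(1|\mathsf y))$. For $0<\eta\le\frac14$, set
\[
\rho(\mathsf y)=\eta^2,\qquad\pi_k=(\eta,\tfrac12),\qquad\delta=\eta\log2,\qquad
c(\mathsf x,a)=\tfrac12-\eta-\eta^2,\qquad c(\mathsf y,a)=1-a.
\]
Then $\mu(\mathsf x)=\rho(\mathsf x)/(1+\eta)=1-\eta$ and $\mu(\mathsf y)=\eta$. Thus $m=\eta/2$ and $\delta=(2\log2)\,m$. The Bellman equations give
\begin{equation}\label{eq:exvalue}
V_c^{(v,w)}(\mathsf y)=2(1-w),\qquad V_c^{(v,w)}(\mathsf x)=\frac{1-2\eta-2\eta^2+2v(1-w)}{1+v}.
\end{equation}
In particular, $V_c^{\pi_k}(\mathsf y)=1$ and $V_c^{\pi_k}(\mathsf x)=1-2\eta$. Take $d=V_c^{\pi_k}(\rho)\ge1-2\eta$. The difference $Q_c^{\pi_k}(s,1)-Q_c^{\pi_k}(s,0)$ equals $\eta$ at $\mathsf x$ and $-1$ at $\mathsf y$, so the constraint in \eqref{eq:project} reads
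\begin{equation}\label{eq:exconstraint}
G_c(v,w)=(1-\eta)\,\eta\,(v-\eta)-\eta\,(w-\tfrac12)\ge0.
\end{equation}
Since $L_\pi=4\sqrt2$ and $\epsilon_r,\epsilon_c\le2$, the losses permitted by \eqref{eq:old-r} and by \eqref{eq:old-c} with $\epsilon=0$ tend to $0$ with $\eta$.

(a) Let $\Pi$ contain all policies, and let $r(\mathsf x,a)=\frac12$ and $r(\mathsf y,a)=a$. Then $V_r^{\pi_k}\equiv1$ and $G_r(v,w)=\eta(w-\frac12)$. The choice $w=1$ uses exactly the budget $\delta$, so the unique solution of \eqref{eq:improve} is $\ph=(\eta,1)$.

The objective in \eqref{eq:project} is finite exactly when $w=1$. In that case \eqref{eq:exconstraint} becomes
\[
v\ge v^*:=\eta+\frac1{2(1-\eta)}\in\big(\tfrac12,1\big).
\]
The objective is strictly increasing in $v\ge\eta$, so $\pi_{k+1}=(v^*,1)$. By \eqref{eq:exvalue}, $V_c^{\pi_{k+1}}(\rho)\le\frac23$. The right-hand side of \eqref{eq:old-c} tends to $1$ as $\eta\to0$, so \eqref{eq:old-c} fails for all small $\eta$.

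(b) Let $\Pi=\{(v,w):v\ge\eta\}$, and let $r(\mathsf x,a)=1$ and $r(\mathsf y,a)=a/2$. Now $V_r^{(v,w)}(\mathsf y)=w$ and $V_r^{(v,w)}(\mathsf x)=(2+vw)/(1+v)$. Since $V_r^{\pi_k}(\mathsf x)>V_r^{\pi_k}(\mathsf y)$, the function $G_r$ is strictly decreasing in $v$. It is also strictly increasing in $w$. Hence $\ph=(\eta,1)$ and $\pi_{k+1}=(v^*,1)$ as before. We have $V_r^{\pi_{k+1}}(\rho)\le\frac53$, whereas $V_r^{\pi_k}(\rho)\to2$ as $\eta\to0$. So \eqref{eq:old-r} fails for all small $\eta$. \qed

\end{document}
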